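\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=.9in]{geometry}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\def\qed{\hfill\rule{.08in}{.08in}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}

\title{On the Global Optimization of the Epidemic State\\ of a Networked SIS Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Motivated by epidemics that are too expensive to eradicate, we study how to choose the healing and infection rates of a single-virus SIS model on a directed graph, within given positive bounds, so as to minimize their cost plus the weighted steady-state infection. This problem is nonconvex and can have arbitrarily bad local minima. We assume that each cost is continuous, monotone, and convex in the logarithm of its rate. If every group receives some imported infection, we show that the problem has the same value as an explicit convex program over probability distributions. With or without imports, this gives an algorithm, polynomial in the input size, $1/\eps$ and $\log(1/\eta)$, whose plan is at most $\eta$ worse than the global optimum once its healing rates are multiplied by $1+\eps$ at no charge. The task is NP-hard for every continuous nondecreasing healing cost that violates the convexity assumption, and also when a competing virus is added. We further obtain a sensitivity result for optimal plans and a bicriteria guarantee for a fixed budget.
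\end{abstract}

\section{Introduction}

Networked susceptible-infected-susceptible (SIS) models describe a virus that circulates among interacting groups. On a strongly connected graph, the virus either dies out or settles at a unique epidemic state \cite{yorke}. Liu et al.\ \cite{liu} analyzed such models with one and two viruses. They proved that every entry of the single-virus epidemic state falls when any healing rate is raised or any infection rate is lowered, and that proportional feedback cannot eradicate the virus. A planner who has to live with the virus therefore knows that every intervention helps. The remaining question is which interventions are worth their price.

When the goal is eradication, the question has a good answer. Preciado et al.\ \cite{preciado} showed that, for suitable costs, the cheapest stabilizing rates solve a geometric program. Much less is known when the virus persists. The allocation of healing rates in this regime was studied in \cite{gourdin}. The infection level of a group need not be convex in the healing rates of the other groups \cite{omic}. The closest work is that of Mai, La and Battou \cite{mai}, who minimize investment plus steady-state losses in a model with external attacks. They give algorithms for local minima, and convex relaxations that are exact under a sufficient condition on the parameters. Recent work on decentralized feedback \cite{gracy} examines the effect of given classes of controllers. To our knowledge, no polynomial-time algorithm was known to approach the global optimum on general networks.

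In this paper we give such an algorithm for one virus on an arbitrary directed graph. Each healing rate and each infection rate has its own bounds and its own cost, and some rates may be fixed. The costs are continuous, monotone, and convex in the logarithms of the rates. This covers linear and quadratic healing costs, as well as every convex nondecreasing cost of raising a healing rate above its natural level.

The main idea is to let each group and each arc plan for a \emph{random} input, and to ask for consistency between neighbors only in the increasing concave order. This relaxation is convex, and we prove that it loses nothing. Lifting to distributions coupled through their quantiles is a known method for submodular minimization \cite{lovasz,bach}, and constraints in the increasing concave order are studied in \cite{dentcheva}. The submodular theory does not directly apply here (see Remark \ref{rem:sub}), and our proof of exactness uses Strassen's coupling theorem in addition.

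The problem is defined in Section \ref{model}. Section \ref{convex} establishes the exact convex program when all imports are positive. Section \ref{algorithm} gives the algorithm for arbitrary imports. Its guarantee allows a factor $1+\eps$ in the healing rates, and we remove this allowance in two natural cases. Section \ref{sense} contains a sensitivity result for optimal plans. Section \ref{hard} shows that, unless ${\rm P}={\rm NP}$, the convexity condition on the healing cost cannot be weakened and a general second virus cannot be allowed.

\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$, and $x'$ is the transpose of $x$. The vectors of zeros and of ones are $\0$ and $\1$. For vectors, $x\ge y$ and $x\gg y$ mean that $x_i\ge y_i$ and $x_i>y_i$, respectively, for every $i$. The entrywise minimum is $x\wedge y$. Throughout,
$$h(t)=\frac{t}{1+t},\qquad t\ge 0.$$

The quantile function of a random variable $U$ is $Q_U(\theta)=\inf\{s: \Pr(U\le s)\ge\theta\}$, $0<\theta<1$. Functions on $(0,1)$ are regarded as random variables under Lebesgue measure. A nondecreasing left-continuous function is then its own quantile function. For bounded random variables, the \emph{increasing concave order} is
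$$U\preceq V\quad\Longleftrightarrow\quad \E\min(U,s)\le \E\min(V,s)\ \mbox{ for all real } s.$$

\subsection{Preliminaries}

\begin{lemma}\label{order}
{\rm (\cite{strassen}; Section 4.A in \cite{shaked})}
For bounded random variables, each of the following is equivalent to $U\preceq V$.
\begin{itemize}
\item[(a)] $\int_0^tQ_U(\theta)\,d\theta\le\int_0^tQ_V(\theta)\,d\theta$ for all $t\in[0,1]$.
\item[(b)] $U$ and $V$ can be realized on one probability space so that $\E[U\mid V]\le V$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{log}
Suppose that $U$ and $V$ take values in a compact subset of $(0,\infty)$. If $U\preceq V$ and $\E\log U\ge\E\log V$, then $U$ and $V$ have the same law.
\end{lemma}

{\em Proof:}
For $z\ge s_0>0$ we have $\log z=\log s_0-1+\int_{s_0}^\infty\min(z,s)s^{-2}ds$. Take $s_0$ below both variables. The function $\E\min(V,s)-\E\min(U,s)$ is continuous and nonnegative, and its integral against $s^{-2}$ is at most zero. Hence it vanishes. Its right derivative is $\Pr(V>s)-\Pr(U>s)$.
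\qed

The next lemma is the classical optimality of the quantile coupling \cite{cambanis}.

\begin{lemma}\label{rearrange}
Let $U$ and $V$ be bounded, with $U-V\in[l,r]$ almost surely. Then $Q_U-Q_V$ takes values in $[l,r]$, and for every continuous convex function $\phi$ on $[l,r]$,
$$\int_0^1\phi\big(Q_U(\theta)-Q_V(\theta)\big)\,d\theta\le\E\,\phi(U-V).$$
\end{lemma}

{\em Proof:}
The inequalities $V+l\le U\le V+r$ pass to quantiles. For every real $k$,
$$\E(U-V-k)_+=\int\Pr(V+k\le s<U)\,ds\ge\int\big(\Pr(U>s)-\Pr(V+k>s)\big)_+ds,$$
with equality for the pair $(Q_U,Q_V)$. This proves the claim for $\phi(u)=(u-k)_+$, and it is an equality for affine $\phi$. Every continuous convex function on $[l,r]$ is a uniform limit of nonnegative combinations of these functions.
\qed

\section{The Allocation Problem}\label{model}

Consider $n$ groups and a set of arcs $\mathcal{E}\subset[n]\times[n]$, where $(i,j)\in\mathcal{E}$ means that group $j$ can infect group $i$. Self-arcs are allowed, and no connectivity is required. The infected fraction $x_i$ of group $i$ obeys
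\begin{equation}\label{sis}
\dot x_i=-\delta_ix_i+(1-x_i)\Big(a_i+\sum_{j}\beta_{ij}x_j\Big),
\end{equation}
where $\beta_{ij}=0$ for $(i,j)\notin\mathcal{E}$, and $a_i\ge0$ is a fixed rate of imported infection. The case $a=\0$ is the single-virus model in \cite{liu}. The equilibria of \eqref{sis} in $[0,1]^n$ are the fixed points of
$$F_i(x)=h\Big(\frac{a_i+\sum_j\beta_{ij}x_j}{\delta_i}\Big),\qquad i\in[n].$$

\begin{lemma}\label{fixed}
Suppose that $\delta\gg\0$. Then $F$ has a greatest fixed point $x^*(\delta,\beta)$, and $x\le F(x)$ implies $x\le x^*$. The vector $x^*$ is nonincreasing in $\delta$ and nondecreasing in $\beta$ and $a$. If $a\gg\0$, then $x^*$ is the only fixed point and is continuous in $(\delta,\beta)$.
\end{lemma}

{\em Proof:}
The map $F$ is monotone, so the iterates $F^k(\1)$ decrease to a fixed point. They dominate every $x\in[0,1]^n$ with $x\le F(x)$, and they are monotone in the parameters. Let $a\gg\0$, and let $x\neq x^*$ be a fixed point. Then $x\gg\0$ and $k=\max_ix_i^*/x_i>1$. Hence $x^*\le F(kx)\ll kF(x)=kx$, which contradicts the choice of $k$. Continuity follows from uniqueness and compactness.
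\qed

We call $x^*$ the \emph{epidemic state}, even when it is zero. If $a=\0$ and the graph is strongly connected, it attracts every nonzero initial condition \cite{yorke,liu}. It also describes two regimes of the bi-virus model of \cite{liu}. It is the level of virus 1 when virus 2 is at or below its threshold, and it is the total infection when both viruses have the same rates.

A \emph{plan} is a pair $p=(\delta,\beta)$ with $\delta_i\in[\underline\delta_i,\bar\delta_i]$ for $i\in[n]$ and $\beta_{ij}\in[\underline\beta_{ij},\bar\beta_{ij}]$ for $(i,j)\in\mathcal{E}$. These are given compact intervals in $(0,\infty)$, and they may be single points. Given weights $w\ge\0$, set
$$C(p)=\sum_ic_i(\delta_i)+\sum_{(i,j)\in\mathcal{E}}c_{ij}(\beta_{ij}),\qquad J(p)=C(p)+w'x^*(\delta,\beta),\qquad J^*=\inf_pJ(p).$$
For $\kappa>0$, we also use
$$J_\kappa(p)=C(p)+w'x^*(\kappa\delta,\beta),\qquad J_\kappa^*=\inf_pJ_\kappa(p).$$
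This is the objective when healing is $\kappa$ times faster than what is paid for.

\begin{assumption}\label{cost}
All costs are continuous and nonnegative. Each $c_i$ is nondecreasing and each $c_{ij}$ is nonincreasing. The functions $u\mapsto c_i(e^u)$ and $u\mapsto c_{ij}(e^u)$ are convex.
\end{assumption}

The convexity condition holds for every convex nondecreasing $c_i$, and for $c_i(\delta)=\delta^q$ and $c_{ij}(\beta)=\beta^{-q}$ with any $q>0$. It fails for $c_{ij}(\beta)=\bar\beta_{ij}-\beta$.

Assumption \ref{cost} does not rule out bad local minima. Take $n=2$, $a=(1,0)'$, $w=(0,1)'$ and a single arc with $\beta_{21}=1$. With linear costs $\sigma^3\delta_1$ and $2\delta_2$,
$$J=\sigma^3\delta_1+2\delta_2+\frac{1}{1+\delta_2(1+\delta_1)},\qquad \delta_1,\delta_2\in[\sigma^4,\sigma^{-2}].$$
For small $\sigma>0$, both partial derivatives are positive at $(\sigma^4,\sigma^4)$. This corner is thus a strict local minimum, with value near $1$. The value at $(\sigma^{-2},\sigma)$ is below $4\sigma$.

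\section{An Exact Convex Program}\label{convex}

It is convenient to treat groups and arcs alike. We call each of them a \emph{unit}, so there are $m=n+|\mathcal{E}|$ units. A unit $g$ has a gain $\gamma_g$, a response $h_g$, a constant input $a_g$, and a set $N_g$ of units that feed it:
$$\begin{array}{lllll}
\mbox{group } g=i: & \gamma_g=1/\delta_i, & h_g=h, & a_g=a_i, & N_g=\{(i,j):(i,j)\in\mathcal{E}\},\\[2pt]
\mbox{arc } g=(i,j): & \gamma_g=\beta_{ij}, & h_g(t)=t, & a_g=0, & N_g=\{j\}.
\end{array}$$
With outputs $z_i=x_i$ and $z_{(i,j)}=\beta_{ij}x_j$, the equilibrium equations become
\begin{equation}\label{units}
z_g=h_g(\gamma_gy_g),\qquad y_g=a_g+\sum_{k\in N_g}z_k.
\end{equation}
Let $\Gamma_g$ be the interval of allowed gains, and let $f_g(\gamma_g)$ be the cost of unit $g$. By Assumption \ref{cost}, $f_g$ is nonincreasing and $u\mapsto f_g(e^u)$ is convex.

\begin{definition}\label{lift}
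A \emph{lifted plan} $\pi$ assigns to each unit $g$ a compactly supported probability law $\pi_g$ on $(0,\infty)\times\Gamma_g$. Let $(Y_g,G_g)$ have law $\pi_g$, and set
$$Z_g=h_g(G_gY_g),\qquad z_g(\theta)=Q_{Z_g}(\theta),\qquad y_g(\theta)=a_g+\sum_{k\in N_g}z_k(\theta).$$
The lifted plan is \emph{feasible} if $y_g(\cdot)\preceq Y_g$ for every $g$. Its \emph{value} is
$$V(\pi)=\sum_g\E f_g(G_g)+\sum_{i\in[n]}w_i\,\E Z_i.$$
\end{definition}

A lifted plan consists of $m$ two-dimensional laws. No joint law of the whole network is involved, which is why the program can be discretized at polynomial size.

\begin{theorem}\label{exact}
Suppose that Assumption \ref{cost} holds and $a\gg\0$. Then the feasible lifted plans form a convex set, $V$ is linear, and the minimum of $V$ over this set equals $J^*$.
\end{theorem}

Unlike the exactness result in \cite{mai}, the theorem requires no relation among the weights, the costs and the infection rates. It rests on two facts. The first expresses feasibility through linear constraints.

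\begin{lemma}\label{linear}
For a lifted plan, let $R_g(s)=\int_0^1\min(y_g(\theta),s)\,d\theta$. Then
\begin{equation}\label{R}
R_g(s)=\min\Big\{(1-t)s+ta_g+\sum_{k\in N_g}\int h_k(\gamma y)\,\nu_k(dy,d\gamma)\Big\},
\end{equation}
where the minimum is over $t\in[0,1]$ and measures $0\le\nu_k\le\pi_k$ of total mass $t$.
\end{lemma}

{\em Proof:}
For fixed $t$, the best $\nu_k$ selects the smallest values of $Z_k$, and its integral is $\int_0^tz_k(\theta)d\theta$. The expression in braces then equals $\int_0^ty_g(\theta)d\theta+\int_t^1s\,d\theta$. Since $y_g$ is nondecreasing, its minimum over $t$ is $R_g(s)$.
\qed

The second fact converts a feasible lifted plan into ordinary plans that are at least as good on average.

\begin{proposition}\label{chain}
Suppose that Assumption \ref{cost} holds and $a\gg\0$, and let $\pi$ be feasible. Then there is a measurable family of plans $p(\theta)$, $0<\theta<1$, whose epidemic states $x(\theta)$ are nondecreasing and left-continuous in $\theta$ and satisfy
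$$\int_0^1C(p(\theta))\,d\theta\le\sum_g\E f_g(G_g),\qquad x_i(\cdot)\preceq Z_i\ \mbox{ for all } i\in[n].$$
\end{proposition}

{\em Proof:}
We first confine the inputs to compact intervals $I_g$. Choose $A\ge1$ above the supports of all $Y_g$, and $\alpha>0$ below these supports and below every $a_i$. Let $b$ bound all $a_i$, $\bar\delta_i$ and $\bar\beta_{ij}$. Put
$$I_g=[\alpha,\,A+b+nAb]\ \mbox{ for groups},\qquad I_g=[\min(\alpha,h(\alpha/b)),\,A]\ \mbox{ for arcs}.$$
If a lifted plan has $Y_k\in I_k$ for all $k$, then $y_g(\theta)\in I_g$ for all $g$ and $\theta$.

Let $\mathcal{K}$ be the set of feasible lifted plans $\hat\pi$ such that, for every $g$, the law $\hat\pi_g$ is supported on $I_g\times\Gamma_g$, the gain $\hat G_g$ has the law of $G_g$, and $\hat Z_g\preceq Z_g$. This set contains $\pi$. Weak convergence of laws implies convergence of quantile functions almost everywhere, so all these conditions are closed and $\mathcal{K}$ is weakly compact. Choose $\hat\pi\in\mathcal{K}$ to minimize the continuous functional $\sum_g\E\log\hat Z_g$.

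Fix a unit $g$. Since $\hat y_g(\cdot)\preceq\hat Y_g$, Lemma \ref{order}(b) provides a random variable $S$ with the law of $\hat y_g(\cdot)$ and with $\E[S\mid\hat Y_g]\le\hat Y_g$. We take $S$ to be conditionally independent of $\hat G_g$ given $\hat Y_g$. Then
$$\E[S\mid\hat Y_g,\hat G_g]\le\hat Y_g.$$
For fixed $\gamma$ and $s$, the function $y\mapsto\min(h_g(\gamma y),s)$ is concave and nondecreasing. The conditional Jensen inequality therefore gives
\begin{equation}\label{jensen}
h_g(\hat G_gS)\preceq h_g(\hat G_g\hat Y_g)=\hat Z_g.
\end{equation}

Replace $\hat\pi_g$ by the law of $(S,\hat G_g)$, and leave the other units unchanged. By \eqref{jensen} and Lemma \ref{order}(a), each new function $y_k(\cdot)$ satisfies $y_k(\cdot)\preceq\hat y_k(\cdot)$. For $k\ne g$ we have $\hat y_k(\cdot)\preceq\hat Y_k$, and $\hat y_g(\cdot)$ has the law of $S$. Hence the new lifted plan is feasible and belongs to $\mathcal{K}$. Minimality gives $\E\log h_g(\hat G_gS)\ge\E\log\hat Z_g$. By \eqref{jensen} and Lemma \ref{log}, $h_g(\hat G_gS)$ has the same law as $\hat Z_g$.

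Consequently, $\hat G_gS$ has quantile function $h_g^{-1}(\hat z_g(\theta))$, while $S$ has quantile function $\hat y_g(\theta)$. Define
$$\gamma_g(\theta)=\frac{h_g^{-1}(\hat z_g(\theta))}{\hat y_g(\theta)}.$$
Apply Lemma \ref{rearrange} to the variables $\log(\hat G_gS)$ and $\log S$, with $\phi(u)=f_g(e^u)$. It gives
$$\gamma_g(\theta)\in\Gamma_g,\qquad \int_0^1f_g(\gamma_g(\theta))\,d\theta\le\E f_g(\hat G_g)=\E f_g(G_g).$$

This holds for every $g$, with the same minimizer $\hat\pi$. Thus the gains $\gamma_g(\theta)$ form a plan $p(\theta)$, and $\hat z(\theta)$ solves \eqref{units} for that plan. By uniqueness in Lemma \ref{fixed}, $x_i(\theta)=\hat z_i(\theta)$. Finally, $\hat Z_i\preceq Z_i$ because $\hat\pi\in\mathcal{K}$.
\qed

{\em Proof of Theorem \ref{exact}:}
Both $V$ and $\E\min(Y_g,s)$ are linear in $\pi$. By Lemma \ref{linear}, $R_g(s)$ is convex in $\pi$. Feasibility says that $R_g(s)\le\E\min(Y_g,s)$ for all $g$ and $s$, so the feasible set is convex.

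For a plan $p$, the point masses at the pairs $(y_g,\gamma_g)$ in \eqref{units} form a feasible lifted plan of value $J(p)$. An optimal plan exists by continuity, so $V$ attains the value $J^*$. Conversely, let $\pi$ be feasible. The order $\preceq$ implies the order of means, so Proposition \ref{chain} yields $J^*\le\int_0^1J(p(\theta))\,d\theta\le V(\pi)$.
\qed

\begin{remark}\label{rem:sub}
For fixed $\beta$, one can eliminate $\delta_i=(1-x_i)(a_i+\sum_j\beta_{ij}x_j)/x_i$. If the costs are linear and the healing rates are unrestricted, the objective becomes submodular in $x$, which is the setting of \cite{bach}. This structure is lost in general. For example, if $c_i''>0$ and $j,k\neq i$ are two groups that infect $i$, then $c_i(\delta_i)$ has a positive mixed derivative in $x_j$ and $x_k$. Step \eqref{jensen} is what handles such costs, as well as bounded and fixed rates.
\end{remark}

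\begin{remark}
The proofs of Lemma \ref{fixed} and Theorem \ref{exact} apply unchanged to any continuous, strictly increasing, concave $h:[0,\infty)\to[0,1)$ with $h(0)=0$. The choice $h(t)=1-e^{-t}$ gives equations of the form satisfied by the final size of an SIR epidemic.
\end{remark}

\section{A Polynomial-Time Algorithm}\label{algorithm}

In this section, $a$, $w$ and the endpoints of the intervals are rational, and the \emph{input size} is their total bit length. We assume that each cost can be evaluated at a rational point, to $k$ binary places, in polynomial time.

\begin{theorem}\label{algo}
Suppose that Assumption \ref{cost} holds and $a\ge\0$. Given rational $\eps,\eta\in(0,1)$, one can compute a plan $p$ and a number $U$ with
$$J_{1+\eps}(p)\le U\le J^*+\eta$$
in time polynomial in the input size, $1/\eps$ and $\log(1/\eta)$.
\end{theorem}

Set $\rho=1+\eps/(14m)$, so that $\rho^{6m+1}\le e^{\eps/2}\le1+\eps$. Let $H\ge2$ be an integer of polynomial bit length such that every $a_i\le H$ and all interval endpoints lie in $[1/H,H]$. The proof uses two lemmas. The first lets us add positive imports, with a bound that remains valid at the epidemic threshold.

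\begin{lemma}\label{imports}
Let $0<\eta_0<1$, $r=(\rho-1)/((n+1)H^2)$ and $\tau=\eta_0r^{n+1}$. For a plan $(\delta,\beta)$, let $x$ be the epidemic state for the healing rates $\rho\delta$, infection rates $\beta$ and imports $a+\tau\1$. Then $x\le x^*(\delta,\beta)+\eta_0\1$, where $x^*$ refers to the imports $a$.
\end{lemma}

{\em Proof:}
One of the $n+1$ intervals $(\eta_0r^{l+1},\eta_0r^l]$, $0\le l\le n$, contains no entry of $x$. Call it $(rt,t]$, and note that $\tau\le rt$. Obtain $\tilde x$ from $x$ by setting to zero all entries that are at most $t$. These entries are in fact at most $rt$. If $x_i>t$, then
$$\frac{\rho\delta_ix_i}{1-x_i}-\Big(a_i+\sum_j\beta_{ij}\tilde x_j\Big)\le\tau+nHrt\le\frac{(\rho-1)t}{H}\le\frac{(\rho-1)\delta_ix_i}{1-x_i}.$$
Thus $\tilde x\le F(\tilde x)$ for the original parameters. By Lemma \ref{fixed}, $\tilde x\le x^*(\delta,\beta)$. Also, $x\le\tilde x+\eta_0\1$.
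\qed

Now suppose that all imports lie in $[\tau,H+1]$, with $\tau\le 1$, and let $\kappa\in[1,2]$ be rational. We define a finite linear program for $J_\kappa$. The groups use the response $h(t/\kappa)$. This amounts to rescaling the healing rates, so Theorem \ref{exact} still applies. Set $\Lambda=4(n+2)H/\tau$, and restrict $\pi_g$ to the grid
$$\big(\{\rho^l:l\in\mathbb{Z}\}\cap[1/\Lambda,\Lambda]\big)\times\big(\{\rho^{-l}\max\Gamma_g:l=0,1,\ldots\}\cap\Gamma_g\big).$$
Let $[s_-,s_+]$ be the smallest interval whose endpoints are powers of $\rho$ and which contains every value that any $y_g(\theta)$ can take on these grids. Minimize $V$ subject to
\begin{equation}\label{grid}
R_g(s)\le\E\min(Y_g/\rho,s)\quad\mbox{for every $g$ and every power $s$ of $\rho$ in }[s_-,s_+].
\end{equation}
For each constraint, introduce the variables $t$ and $\nu_k$ of \eqref{R}. The result is a linear program whose size is polynomial in $m$, $1/\eps$, $\log\Lambda$ and the bit length of the data. Let $L_\kappa$ be its value.

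\begin{lemma}\label{sandwich}
We have $J_\kappa^*\le L_\kappa$. Moreover, for every plan $p$, the linear program has a feasible solution consisting of point masses whose value is at most $J_{\kappa/\rho^6}(p)$.
\end{lemma}

{\em Proof:}
Suppose that \eqref{grid} holds. For $s\in[s_-,s_+]$, choose a power $s_0$ of $\rho$ with $s_0\le s<\rho s_0$. Then
$$R_g(s)\le\frac{s}{s_0}R_g(s_0)\le\E\min\Big(\frac{sY_g}{\rho s_0},s\Big)\le\E\min(Y_g,s).$$
For $s>s_+$, the same conclusion follows from $R_g(s)=R_g(s_+)$. Since $R_g(s_-)=s_-$, constraint \eqref{grid} forces $Y_g\ge s_-$, which settles the case $s<s_-$. Hence $\pi$ is feasible, and Theorem \ref{exact} gives $J^*_\kappa\le L_\kappa$.

Now let $p=(\delta,\beta)$ and $x=x^*(\kappa\rho^{-6}\delta,\beta)$. Round each gain up to a grid value $G_g\in[\gamma_g,\rho\gamma_g)$. This does not increase its cost. For an arc $g=(i,j)$, let $Y_g$ be the power of $\rho$ in $[\rho x_j,\rho^2x_j)$. Then $Z_g\le\rho^3\beta_{ij}x_j$. For a group $i$, set $y_i=a_i+\sum_{k\in N_i}Z_k$, and let $Y_i$ be the power of $\rho$ in $[\rho y_i,\rho^2y_i)$. All these inputs lie in $[1/\Lambda,\Lambda]$, because $\tau/(3H)\le x_j\le1$ and $\tau\le y_i\le\rho^3(n+2)H$. Furthermore,
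$$Z_i=h(G_iY_i/\kappa)\le h\Big(\frac{\rho^6(a_i+\sum_j\beta_{ij}x_j)}{\kappa\delta_i}\Big)=x_i.$$
Thus $Y_g/\rho\ge y_g$ for arcs as well as for groups, and \eqref{grid} holds. The value is at most $C(p)+w'x$.
\qed

{\em Proof of Theorem \ref{algo}:}
Take $\eta_0=\eta/(2+2w'\1)$ in Lemma \ref{imports}, and replace $a$ by $a+\tau\1$. The number $\log(1/\tau)$ is polynomially bounded. We fix the gains one at a time. Set $\kappa_l=\rho^{6l+1}$, and let $M_l$ be the minimum of $J_{\kappa_l}$, with the new imports, after the first $l$ gains have been fixed. Lemma \ref{imports} gives $M_0\le J^*+\eta/2$.

At step $l\in[m]$, try each grid value for the gain of unit $l$. For each value, shrink $\Gamma_l$ to that point and solve the linear program with $\kappa=\kappa_l$. Keep the gain that gives the smallest optimal value $U_l$. Assumption \ref{cost} is preserved when an interval shrinks to a point, so the first part of Lemma \ref{sandwich} gives $M_l\le U_l$.

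Next, apply the second part of the lemma to a plan attaining $M_{l-1}$. The resulting point masses use a single grid value at unit $l$, so they are feasible for one of the programs tried. Hence $U_l\le M_{l-1}$.

In the computation, we replace the costs by rational upper bounds with error at most $\eta/(2m^2)$. The inequality $M_l\le U_l$ is unaffected, and the other becomes $U_l\le M_{l-1}+\eta/(2m)$. After $m$ steps a single plan $p$ remains, and $M_m\le U_m\le J^*+\eta$. Removing the extra imports and raising $\kappa_m$ to $1+\eps$ can only lower the epidemic state. Therefore $J_{1+\eps}(p)\le U_m$. The algorithm solves polynomially many linear programs of polynomial size.
\qed

In the following two cases, no free healing is needed.

\begin{corollary}\label{noaug}
Suppose that Assumption \ref{cost} holds. Within the time bound of Theorem \ref{algo}, one can compute a plan $p$ as follows.
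\begin{itemize}
\item[(a)] If $c_i(\delta_i)=k_i\delta_i^q$, with rational $k_i>0$ given in the input and a fixed $q>0$, and the upper bounds on the healing rates are removed, then $J(p)\le(1+\eps)^q(J^*+\eta)$.
\item[(b)] If $a\gg\0$, $a_i+\sum_j\bar\beta_{ij}\le Ka_i$ for all $i$, and $\eps K<1$, then $J(p)\le(J^*+\eta)/(1-\eps K)$.
\end{itemize}
\end{corollary}

{\em Proof:}
(a) Fix any plan $p_0$ at the endpoints of the intervals. Plans with $k_i\delta_i^q>J(p_0)$ can be discarded, so upper bounds of polynomial bit length can be imposed without changing $J^*$. Apply Theorem \ref{algo} and multiply the resulting healing rates by $1+\eps$.

(b) Let $(\delta,\beta)$ be the plan from Theorem \ref{algo}. Set $x=x^*((1+\eps)\delta,\beta)$ and $\hat x=x^*(\delta,\beta)$, with group inputs $y$ and $\hat y$. Let $k=\max_i\hat x_i/x_i\ge 1$ be attained at $i$. Then $\hat y_i\le ky_i-(k-1)a_i$ and $y_i\le Ka_i$. Since $h(rt)\le rh(t)$ for $r\ge1$,
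$$k\le(1+\eps)\frac{\hat y_i}{y_i}\le(1+\eps)\Big(k-\frac{k-1}{K}\Big).$$
This gives $1-1/k\le\eps K$, and $J(p)\le kJ_{1+\eps}(p)$.
\qed

A planner may instead have a fixed budget $C_0>0$. Assume that some plan meets it, and let
$$P^*=\inf\{w'x^*(\delta,\beta):C(p)\le C_0\}.$$
The usual Lagrangian argument, used for graph cuts in \cite{hayrapetyan}, gives the following.

\begin{corollary}\label{budget}
Suppose that Assumption \ref{cost} holds, and let rational $C_0$ and $\theta\in(0,1)$ be part of the input. Within the time bound of Theorem \ref{algo}, one can compute a plan with
$$C(p)\le\frac{(1+\eps)C_0}{\theta},\qquad w'x^*((1+\eps)\delta,\beta)\le\frac{(1+\eps)^2(P^*+\eta)}{1-\theta}.$$
\end{corollary}

{\em Proof:}
For $P=\eta(1+\eps)^l$, $l=0,1,\ldots$, apply Theorem \ref{algo} with additive error $\eps$ to the objective $\theta C/C_0+(1-\theta)w'x^*/P$. Stop as soon as $U\le1+\eps$. This happens no later than the first $P\ge P^*$, so $P\le(1+\eps)(P^*+\eta)$. Each of the two terms of the objective is then at most $1+\eps$.
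\qed

\section{Sensitivity}\label{sense}

The sensitivity result of \cite{liu} varies one rate while the others stay fixed. We now vary the planner's weights and let all rates be optimized again. The optimal plan can jump from one local minimum to another, and some groups can receive less treatment than before. Even so, no group has to become more infected when another is given greater weight.

\begin{theorem}\label{mono}
Suppose that Assumption \ref{cost} holds, $a\gg\0$ and $w\ge\tilde w\ge\0$. Let $p$ and $\tilde p$ be optimal for the weights $w$ and $\tilde w$, with epidemic states $x$ and $\tilde x$. Then some optimal plan for $w$ has epidemic state at most $x\wedge\tilde x$. If $w\gg\tilde w$, then $x\le\tilde x$.
\end{theorem}

In particular, if all weights are positive and all costs are reduced by a common factor, then no group is more infected at the new optimum.

{\em Proof:}
Write $J$ and $\tilde J$ for the two objectives. By Theorem \ref{exact}, the equal mixture of the point masses associated with $p$ and $\tilde p$ is feasible. Apply Proposition \ref{chain} to this mixture. By Lemma \ref{order}(a),
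$$2\int_0^{1/2}x(\theta)\,d\theta\le x\wedge\tilde x,\qquad 2\int_0^1x(\theta)\,d\theta\le x+\tilde x.$$
It follows that
\begin{align*}
J^*+\tilde J^*&\le2\int_0^{1/2}J(p(\theta))\,d\theta+2\int_{1/2}^1\tilde J(p(\theta))\,d\theta\\
&\le C(p)+C(\tilde p)+\tilde w'(x+\tilde x)+(w-\tilde w)'(x\wedge\tilde x)\\
&=J^*+\tilde J^*-(w-\tilde w)'(x-x\wedge\tilde x).
\end{align*}
The subtracted term is nonnegative, so it is zero and equality holds throughout. If $w\gg\tilde w$, this forces $x\le\tilde x$. In every case, $p(\theta)$ is optimal for $w$ for almost all $\theta<1/2$. Take a convergent sequence of such plans with $\theta\downarrow0$. Its limit is optimal by continuity. Since $x(\theta)$ is nondecreasing, the epidemic state of the limit is at most $2\int_0^{1/2}x(\theta)d\theta\le x\wedge\tilde x$.
\qed

\section{Impossibility Results}\label{hard}

This section shows what goes wrong outside the setting of Theorem \ref{algo}. We use the APX-hardness of maximum cut in cubic graphs \cite{alimonti}: for some $\chi_0>0$, it is NP-hard to estimate the size $\mathrm{MC}$ of a maximum cut of an $N$-vertex cubic graph to within $\chi_0N$.

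We begin with the shape of the cost. Fix a continuous, nonnegative, nondecreasing function $c$ on an interval $[\underline\delta,\bar\delta]$ with positive rational endpoints. A \emph{$c$-instance} is one in which some healing rates range over this interval with cost $c$, and all other rates are fixed and free of charge. If $u\mapsto c(e^u)$ is convex and $c$ can be evaluated efficiently, then Theorem \ref{algo} applies to all $c$-instances. The next theorem treats every $c$ without this convexity.

\begin{theorem}\label{sharp}
Suppose that $u\mapsto c(e^u)$ is not convex. Then there is an $\eps>0$ such that it is NP-hard to find a plan with $J_{1+\eps}(p)\le(1+\eps)J^*+\eps$ for $c$-instances, even on acyclic graphs of bounded degree.
\end{theorem}

The reduction needs a group with two equally good choices. Let $T=[1/\bar\delta,1/\underline\delta]$.

\begin{lemma}\label{wells}
Under the hypothesis of Theorem \ref{sharp}, there are $\omega,\mu>0$ such that $W(t)=c(1/t)+\omega t+\mu\log t$ has more than one global minimizer on $T$.
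\end{lemma}

{\em Proof:}
The function $f(u)=c(e^{-u})$ is nonincreasing and not convex. It therefore exceeds its convex envelope at an interior point $u^*$. There the envelope is a chord joining two points of the graph of $f$. The chord has negative slope, since otherwise monotonicity would make $f$ constant between those points. Adding $\omega e^u$ changes both $f$ and its envelope uniformly by $O(\omega)$. For small $\omega>0$, the new function still exceeds its envelope at $u^*$, and the new envelope still has a negative slope $-\mu$ there. The endpoints of the new chord are minimizers of $f(u)+\omega e^u+\mu u$.
\qed

{\em Proof of Theorem \ref{sharp}:}
Let $\mathcal{M}$ be the set of minimizers of $W$. Write its smallest and largest elements as $\bar t-\Delta$ and $\bar t+\Delta$, where $\Delta>0$. Given a cubic graph on $[N]$, direct each edge toward its larger endpoint, and let $d_j$ be the out-degree of $j$. Let $\zeta>0$ be a small constant. All error terms below are uniform over graphs and plans.

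For each vertex $j$, create a group with cost $c$ and import $\zeta^2$. For each edge $i\to j$, let $i$ infect $j$ at rate $\zeta$. Put $t_j=1/\delta_j$ and $v_j=x_j^*/\zeta^2$. The equilibrium equation is $\zeta^2v_j=h(\zeta^2t_j(1+\zeta\sum_{i\to j}v_i))$. For small $\zeta$, induction on $j$ gives $v_j\le2\max T$, and therefore
\begin{equation}\label{expand}
v_j=t_j\Big(1+\zeta\sum_{i\to j}t_i\Big)+O(\zeta^2).
\end{equation}
Give group $j$ the weight $\omega_j/\zeta^2$, where $\omega_j=\omega-\zeta(3\omega\bar t+\mu d_j)>0$.

Next we add the term $\mu\log v_j$ to the objective. A group with healing rate $1$ and no import, infected only by $j$ at rate $1/(\zeta^2s)$, has level $v_j/(v_j+s)$. Moreover,
$$\log v=\int_0^\infty\Big(\frac{v}{v+s}-\frac{1}{1+s}\Big)\frac{ds}{s},$$
and finite Riemann sums approximate this integral uniformly on compact sets of $v>0$. Hence we can attach a constant number of such groups to $j$, with positive weights, that contribute $\mu\log v_j+O(\zeta^2)$ plus a constant.

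Substituting \eqref{expand} and the definition of $\omega_j$, we find
$$J=A_0N+\sum_jW(t_j)+\zeta\omega\,\Phi(t)+O(\zeta^2N),\qquad \Phi(t)=\sum_{i\to j}(t_i-\bar t)(t_j-\bar t),$$
where $A_0$ does not depend on the graph. The function $\Phi$ is Lipschitz in each coordinate on $T^N$, with a constant $K$ that depends only on $T$. By compactness,
$$\max_{t\in T}\Big[K\omega\,{\rm dist}(t,\mathcal{M})-\frac{W(t)-\min W}{\zeta}\Big]\longrightarrow0\quad\mbox{as }\zeta\to0.$$
So moving every $t_j$ to a nearest point of $\mathcal{M}$ increases $J$ by at most $o(\zeta)N$. Since $\Phi$ is affine in each coordinate, its minimum over $\mathcal{M}^N$ is attained with all $t_j=\bar t\pm\Delta$. This minimum is $\Delta^2(3N/2-2\,\mathrm{MC})$. Therefore
$$J^*=A_1N-2\zeta\omega\Delta^2\,\mathrm{MC}+o(\zeta)N,$$
where $A_1$ does not depend on the graph.

Multiplying the healing rates by $1+\eps$ replaces $t_j$ by $t_j/(1+\eps)$ in \eqref{expand}, and replaces each $s$ by $(1+\eps)s$. This changes the objective by $O(\zeta^2N)$ if $\eps$ is small enough in terms of $\zeta$. The construction uses finitely many constants, so they can be replaced by rationals with an error of the same order. Likewise, a finite table evaluates $c$ to the required accuracy. Finally, $J^*/N$ is bounded for fixed $\zeta$. Choosing first $\zeta$ and then $\eps$ small, we can therefore estimate $\mathrm{MC}$ to within $\chi_0N$ by evaluating $J_{1+\eps}(p)$ for a plan as in the theorem.
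\qed

We next add a competing virus. Consider the bi-virus model of \cite{liu}, with imports and with one treatment acting on both viruses:
\begin{equation}\label{bi}
\dot x_i^k=-\delta_ix_i^k+(1-x_i^1-x_i^2)\,y_i^k,\qquad y_i^k=a_i^k+\sum_j\beta_{ij}^kx_j^k,\qquad k=1,2.
\end{equation}
On an acyclic graph, \eqref{bi} has a unique equilibrium, given recursively by $x_i^k=y_i^k/(\delta_i+y_i^1+y_i^2)$. Define $J$ and $J_\kappa$ as before, with the equilibrium level of virus 1 in place of $x^*$.

\begin{theorem}\label{two}
There is an $\eps>0$ such that it is NP-hard to find a plan with $J_{1+\eps}(p)\le(1+\eps)J^*+\eps$ for \eqref{bi}, even if the graph is acyclic, the infection rates are fixed, and all costs are zero.
\end{theorem}

{\em Proof:}
For each vertex $i$ of a cubic graph on $[N]$, create a group of weight $0$ with $a_i^1=a_i^2=1$ and $\delta_i\in[1,4]$. Both viruses have level $t_i=1/(2+\delta_i)\in[1/6,1/3]$ there. For each ordered pair $(i,j)$ of adjacent vertices, create a group with weight $1$, healing rate $1$ and no imports. It receives virus 1 from $i$ at rate $K^2$ and virus 2 from $j$ at rate $K$, where $K$ is a large constant. Its level of virus 1 is
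$$\frac{K^2t_i}{1+K^2t_i+Kt_j}=1-\frac{t_j}{Kt_i}+O(K^{-2}).$$
The sum of $t_i/t_j+t_j/t_i$ over the edges is convex in each $t_i$, so it is maximized at a corner of $[1/6,1/3]^N$. At a corner, an edge contributes $5/2$ if its endpoints differ and $2$ otherwise. Thus
$$J^*=3N-\frac{3N+\mathrm{MC}/2}{K}+O(N/K^2).$$
Multiplying the healing rates by $1+\eps$ changes the objective by $O(\eps N)$. With $\eps=K^{-2}$ and $K$ large, a plan as in the theorem gives $\mathrm{MC}$ to within $\chi_0N$.
\qed

Finally, we return to one virus and a fixed budget. For $\theta=1/2$, Corollary \ref{budget} loses a factor close to $2$ in both cost and infection. Under the Small Set Expansion Hypothesis (SSEH), these factors cannot both be improved. We use only the following consequence of SSEH, due to Manurangsi \cite{manurangsi}. For every $\chi>0$, given a bipartite graph with $N$ vertices on each side, it is NP-hard to distinguish between two cases:
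\begin{itemize}
\item[(i)] there is a biclique with at least $(1/2-\chi)N$ vertices on each side;
\item[(ii)] there is no biclique with at least $\chi N$ vertices on each side.
\end{itemize}

\begin{theorem}\label{ssh}
Assume SSEH. For every $\alpha\in[1,2)$ there is an $\eps>0$ such that it is NP-hard to find a plan with $C(p)\le\alpha C_0$ and $w'x^*((1+\eps)\delta,\beta)\le\alpha P^*$, even if $a=\0$, the infection rates are fixed, and the healing costs are linear.
\end{theorem}

{\em Proof:}
Choose a rational $\chi>0$ with $\alpha(1/2+\chi)<1-2\chi$. Set $\eps=\chi/2$ and $C_0=(1/2+\chi)N$. Each left vertex becomes a group with weight $0$, $\beta_{ii}=1$, $\delta_i\in[\chi,1]$ and cost $\delta_i$. Its level is $1-\delta_i$. Each right vertex becomes a group with weight $1$ and a free, fixed healing rate $1$. It is infected at rate $4/\chi^2$ by every left vertex that is \emph{not} adjacent to it.

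In case (i), take a biclique with $\lceil(1/2-\chi)N\rceil$ vertices on each side. Set $\delta_i=1$ on its left side and $\delta_i=\chi$ on the other left vertices. For large $N$, this plan meets the budget. The right side of the biclique is free of infection, so $P^*\le(1/2+\chi)N$. A plan as in the theorem then has cost and weighted infection both below $(1-2\chi)N$.

In case (ii), consider any plan of cost below $(1-2\chi)N$. At least $\chi N$ left groups have $\delta_i\le1-\chi$. After the healing rates are multiplied by $1+\eps$, each of them has level at least $\chi/2$. Fewer than $\chi N$ right vertices are adjacent to all of them. Every other right group has level at least $h(1/\chi)\ge1-\chi$, so the weighted infection exceeds $(1-2\chi)N$. Evaluating the returned plan therefore distinguishes the two cases.
\qed

\section{Conclusion}

For a single virus with positive imports and costs satisfying Assumption \ref{cost}, the nonconvex problem of balancing treatment against endemic infection has an exact convex reformulation. It leads to a polynomial-time algorithm on every directed graph, with or without imports, up to an additive error $\eta$ and a factor $1+\eps$ in the healing rates. The same task is NP-hard for every continuous nondecreasing healing cost that is not convex in the logarithm of the rate, and for two competing viruses.

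Two questions remain. The running time is polynomial in $1/\eps$, and we do not know whether it can be made polynomial in $\log(1/\eps)$. Also, each constraint of the convex program involves only one unit and the units that feed it, so it is natural to look for an efficient distributed solver.

\begin{thebibliography}{99}

\bibitem{yorke} A. Lajmanovich and J. A. Yorke. A deterministic model for gonorrhea in a nonhomogeneous population. {\em Mathematical Biosciences}, 28:221--236, 1976.

\bibitem{liu} J. Liu, P. E. Par\'e, A. Nedi\'c, C. Y. Tang, C. L. Beck, and T. Ba\c{s}ar. On the analysis of a continuous-time bi-virus model. arXiv:1603.04098, 2016. Extended version: arXiv:1901.00765.

\bibitem{preciado} V. M. Preciado, M. Zargham, C. Enyioha, A. Jadbabaie, and G. J. Pappas. Optimal resource allocation for network protection against spreading processes. {\em IEEE Transactions on Control of Network Systems}, 1(1):99--108, 2014.

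\bibitem{gourdin} E. Gourdin, J. Omic, and P. Van Mieghem. Optimization of network protection against virus spread. In {\em Workshop on the Design of Reliable Communication Networks}, 2011.

\bibitem{omic} P. Van Mieghem and J. Omic. In-homogeneous virus spread in networks. arXiv:1306.2588, 2013.

\bibitem{mai} V. S. Mai, R. J. La, and A. Battou. Optimal cybersecurity investments in large networks using SIS model: Algorithm design. {\em IEEE/ACM Transactions on Networking}, 29(6), 2021.

\bibitem{gracy} S. Gracy, M. Ye, and B. D. O. Anderson. On a class of decentralized feedback controllers for the networked bivirus SIS model. arXiv:2609.36799, 2026.

\bibitem{lovasz} L. Lov\'asz. Submodular functions and convexity. In {\em Mathematical Programming: The State of the Art}, pages 235--257. Springer, 1983.

\bibitem{bach} F. Bach. Submodular functions: from discrete to continuous domains. {\em Mathematical Programming}, 175:419--459, 2019.

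\bibitem{dentcheva} D. Dentcheva and A. Ruszczy\'nski. Optimization with stochastic dominance constraints. {\em SIAM Journal on Optimization}, 14(2):548--566, 2003.

\bibitem{strassen} V. Strassen. The existence of probability measures with given marginals. {\em Annals of Mathematical Statistics}, 36(2):423--439, 1965.

\bibitem{shaked} M. Shaked and J. G. Shanthikumar. {\em Stochastic Orders}. Springer, 2007.

\bibitem{cambanis} S. Cambanis, G. Simons, and W. Stout. Inequalities for $Ek(X,Y)$ when the marginals are fixed. {\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 36:285--294, 1976.

\bibitem{hayrapetyan} A. Hayrapetyan, D. Kempe, M. P\'al, and Z. Svitkina. Unbalanced graph cuts. In {\em European Symposium on Algorithms}, 2005.

\bibitem{alimonti} P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. {\em Theoretical Computer Science}, 237:123--134, 2000.

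\bibitem{manurangsi} P. Manurangsi. Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis. {\em Algorithms}, 11(1):10, 2018.

\end{thebibliography}

\end{document}
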